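# Sharp Bounds on the Gap Between Feature Vectors and Proxies for Softmax-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy-based metric learning represents each class by a unit vector called its proxy. The feature vector that minimizes the softmax loss of a class usually differs from this proxy. Lee (2021) bounded the mean squared gap from both sides, but the lower bound can be zero when the gap is positive, and the upper bound always exceeds 1.14. This study gives bounds that match up to a constant factor. In Lee's setting, the mean squared gap lies between $R/9$ and $1.21R$ for an explicit function $R$ of the proxies, in every dimension and for every number of classes. This follows from an inequality that is best possible on both sides at every softmax scale. We also determine exactly how large the gap of a class can be under a bound on the norm of the mean proxy. For mean zero, the supremum of the squared gap is about 0.199, and all classes can have squared gap above 0.15 at once.

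**keywords:** Deep Metric Learning, Softmax Loss, Proxy, Feature Vector, Neural Collapse, Moment Problem

# Chapter 1. Introduction

Deep metric learning maps images to a sphere so that nearby points have similar meaning. Proxy-based losses [2] make this training cheap, because an image is compared with one vector per class instead of with other images. The usual justification of these losses requires each feature vector to lie near the proxy of its class.

Lee [1] examined this requirement for the softmax loss. With the proxies fixed, the loss of class $c$ has a minimum point $x_c$ on the sphere, and the other proxies push it away from the proxy $w_c$. Lee proved a lower and an upper bound for this gap, and used the upper bound to propose a penalty on the mean $\bar w$ of the proxies. Later work on neural collapse shows that the gap vanishes for certain optimal arrangements of proxies. For arbitrary arrangements, we know of no bounds better than those of [1].

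The purpose of this study is to find the true size of the gap for arbitrary proxies and an arbitrary softmax scale.

- Theorems 1 and 2 compare the gap with the direction of steepest descent at the proxy. They give the exact relation between the two, and matching lower and upper bounds for the mean squared gap.
- Theorem 3 gives the best possible bound on the gap of a class in terms of $\|\bar w\|$.
- Theorem 4 shows how much of the mean squared gap can remain when $\bar w=0$.

# Chapter 2. Related Works on the Gap

## 2.1 Basic Concepts and Notations

Let $\mathbb S$ be the unit sphere of $\mathbb R^D$, where $D\ge2$. All vector norms are Euclidean.

**Definition 1.** *A configuration is a list $W=(w_1,\dots,w_C)$ of points of $\mathbb S$, not all equal. Repetitions are allowed. Its mean is $\bar w=\frac1C\sum_jw_j$.*

For a scale $\beta>0$, the softmax loss of class $c$ is

$$\mathcal L_c(f)=-\log\frac{\exp(\beta w_c^\top f)}{\sum_j\exp(\beta w_j^\top f)}.$$

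The setting of [1] is $\beta=1$. For $f\in\mathbb R^D$, put

$$m(f)=\frac{\sum_jw_je^{\beta w_j^\top f}}{\sum_je^{\beta w_j^\top f}},\qquad V_c(f)=\sum_j(w_c-w_j)e^{-\beta(w_c-w_j)^\top f}.$$

Then $\|\bar w\|<1$ and $\|m(f)\|<1$. The vector $V_c(f)$ is a positive multiple of $w_c-m(f)=-\nabla\mathcal L_c(f)/\beta$. Since the proxies are unit vectors,

$$2w_c^\top V_c(f)=\sum_j\|w_c-w_j\|^2e^{-\beta(w_c-w_j)^\top f}>0.\tag{2.1}$$

Hence the descent direction $T_c(f)=V_c(f)/\|V_c(f)\|$ is defined everywhere.

**Definition 2.** *Let $x_c$ be the minimum point of $\mathcal L_c$ on $\mathbb S$, which is unique by Proposition 1 below, and let*

$$y_c=T_c(w_c)=\frac{\sum_j(w_c-w_j)e^{\beta w_j^\top w_c}}{\big\|\sum_j(w_c-w_j)e^{\beta w_j^\top w_c}\big\|}.$$

*We write $\theta_c=\angle(x_c,w_c)$, $\varphi_c=\angle(y_c,w_c)$, and*

$$\Delta(W)=\frac1C\sum_c\|x_c-w_c\|^2,\qquad R(W)=\frac1C\sum_c\|y_c-w_c\|^2.$$

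The mean squared gap $\Delta(W)$ is defined through $C$ minimization problems, while $R(W)$ is explicit. For $\beta=1$, the vector $y_c$ is the normalization of an auxiliary vector in the proof of [1, Theorem 1].

## 2.2 Known Bounds for Arbitrary Proxies

Let $\beta=1$ and $s_{j,k}=\frac18(w_j+w_k)(1-w_j^\top w_k)e^{w_j^\top w_k-1}$. The main result of [1] is $L(W)\le\Delta(W)\le U(W)$, where

$$L(W)=\frac1{C^5}\Big\|\sum_{j,k}s_{j,k}\Big\|^2,\qquad U(W)=2-\sqrt{\frac2e}\,\frac1C\sum_c\sqrt{1-\bar w^\top w_c}.\tag{2.2}$$

The upper bound assumes $\bar w^\top x_c>0$ for every $c$. We take the factor $C^{-5}$ from [1, Theorem 1]. The factor $C^{-3}$ in the summary formula (3.8) of [1] is a misprint, since duplicating all proxies would double that expression without changing $\Delta$.

The two bounds are far apart. We have $L(W)=0$ whenever $W$ is symmetric about the origin. By Jensen's inequality, $U(W)\ge2-\sqrt{2/e}>1.14$ for every $W$.

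## 2.3 The Relation to Neural Collapse and Moment Problems

In the theory of neural collapse, the equality $x_c=w_c$ is called self-duality. For balanced classes, it holds at joint minimizers over features and proxies when the dimension is large enough for a regular simplex [3, 4]. For the limiting problem $\beta\to\infty$, Jiang et al. [5] relate self-duality to the Tammes problem and establish it for $D=2$ and for $C\le D+1$. Alcala et al. [6] extend this to $D+2\le C\le2D$. These results concern optimal proxies and do not measure the gap of a general configuration. DeMoor and Prevost [7] study the location of minima for a different softmax loss, based on Euclidean distance.

Section 3.2 leads to an extremal problem for the mean of an exponentially weighted distribution. Pinelis [8] solved problems of this kind for one real variable, while ours is on a disk. Its reduction to the contact set of a supporting plane is the classical geometric method for moment problems [9]. The new step is to show that there are at most two contact points.

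# Chapter 3. Analysis of the Gap

## 3.1 Location of the Feature Vector Relative to Its Proxy

Lee [1, Proposition 3] derived the stationarity equation for $x_c$. We need to know which solution of that equation is the minimum point.

**Proposition 1.** *The loss $\mathcal L_c$ has a unique minimum point $x_c$ on $\mathbb S$. For $x\in\mathbb S$, the following are equivalent:*

1. *$x=x_c$;*
2. *$T_c(x)=x$;*
3. *$w_c^\top x>0$, and $w_c-m(x)$ is a multiple of $x$.*

*Proof.* The function $H=\exp\mathcal L_c$ is convex, and its gradient $-\beta V_c$ never vanishes. So its minimum over the closed unit ball is attained at a point $x\in\mathbb S$ with $V_c(x)=\lambda x$ and $\lambda>0$. For any $x\in\mathbb S$ with this property and any other $f\in\mathbb S$, convexity gives

$$H(f)\ge H(x)+\beta\lambda(1-x^\top f)>H(x).$$

This proves uniqueness and the equivalence of 1 and 2. If $V_c(x)=\lambda x$ for a real $\lambda$, then $\lambda\,w_c^\top x>0$ by (2.1). Hence 2 and 3 are equivalent. □

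By (2.1), both $\theta_c$ and $\varphi_c$ lie in $[0,\pi/2)$. By Proposition 1, $\theta_c=0$ if and only if $\varphi_c=0$.

We now find the exact relation between the two angles when they are positive. Fix $\theta\in(0,\pi/2)$ and a unit vector $\xi\in\mathbb R^{D-1}$, and put $z=(\tan\theta)\xi$. For $t\in\mathbb R^{D-1}$, define

$$E(t)=\exp\Big(-2\beta\sin\theta\,\frac{\xi^\top t-\tan(\theta/2)}{1+\|t\|^2}\Big),\qquad G(t)=z+(1-E(t))(t-z),$$

and set

$$G_-(\theta)=\min_{\tan(\theta/2)\le\tau\le\tan\theta}\xi^\top G(\tau\xi),\qquad G_+(\theta)=\sup_t\|G(t)\|.$$

The supremum is finite because $1-E(t)=O(1/\|t\|)$ at infinity.

**Theorem 1.** *If $\theta_c=\theta>0$, then*

$$G_-(\theta)\le\tan\varphi_c\le G_+(\theta).\tag{3.1}$$

*For every $\beta>0$, $D\ge2$ and $\theta\in(0,\pi/2)$, the two sides are the infimum and the supremum of $\tan\varphi_c$ over all configurations, of any size, with $\theta_c=\theta$.*

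*Proof.* Write $w=w_c$ and identify $w^\perp$ with $\mathbb R^{D-1}$. We use stereographic coordinates. The points of $\mathbb S\setminus\{w\}$ correspond bijectively to the vectors $t\in w^\perp$ through

$$t\longmapsto w-d(t)(w+t),\qquad d(t)=\frac2{1+\|t\|^2}.$$

Let $t_j$ be the coordinates of the proxies different from $w$. Let $\pi_j$ be probability weights proportional to $\omega(t_j)$, where $\omega=d\,e^{-\beta d}$. Then $V_c(w)$ is a positive multiple of $w+\sum_j\pi_jt_j$, so

$$\tan\varphi_c=\Big\|\sum_j\pi_jt_j\Big\|.\tag{3.2}$$

Put $x=(\cos\theta)(w+z)\in\mathbb S$. We have

$$(w+t)^\top(x-w)=\sin\theta\,\big(\xi^\top t-\tan(\theta/2)\big),$$

so $V_c(x)$ is a positive multiple of $\sum_j\pi_jE(t_j)(w+t_j)$. By Proposition 1,

$$x_c=x\iff\sum_j\pi_jE(t_j)(t_j-z)=0.\tag{3.3}$$

If $\theta_c=\theta$, we may choose the identification so that $x_c=x$. Then (3.3) gives

$$\sum_j\pi_jt_j=\sum_j\pi_jG(t_j).$$

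Together with (3.2), this proves the upper bound.

For the lower bound, it is enough to show that $\xi^\top G(t)\ge G_-(\theta)$ for every $t$. With $\tau=\xi^\top t$,

$$\xi^\top G(t)=\tan\theta-(1-E(t))(\tan\theta-\tau).\tag{3.4}$$

If $\tau\ge\tan\theta$, then $E(t)\le1$. If $\tau\le\tan(\theta/2)$, then $E(t)\ge1$. In both cases (3.4) is at least $\tan\theta=\xi^\top G(z)\ge G_-(\theta)$. For the remaining $\tau$ we have $E(t)\ge E(\tau\xi)$, so (3.4) is at least $\xi^\top G(\tau\xi)\ge G_-(\theta)$.

It remains to prove sharpness. Fix $t\ne z$, and put $t_K=z-K(t-z)$ for $K\ge1$. Take as proxies $w$, the point with coordinate $t$, and $N$ copies of the point with coordinate $t_K$. Let $p$ and $p'=1-p$ be the total weights of $t$ and $t_K$. Condition (3.3) becomes $pE(t)=Kp'E(t_K)$, that is,

$$N=\frac{\omega(t)E(t)}{K\,\omega(t_K)E(t_K)}.$$

The right side is continuous in $K$. It tends to infinity, because $\omega(t_K)=O(K^{-2})$ and $E(t_K)\to1$. It is therefore a positive integer along a sequence $K\to\infty$. Along this sequence $\theta_c=\theta$, $p\to1$ and $Kp'\to E(t)$. Hence

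$$pt+p't_K=z+(p-Kp')(t-z)\longrightarrow G(t).$$

So $\|G(t)\|$ is a limit of attainable values of $\tan\varphi_c$, and by continuity this also holds for $t=z$. Finally, for $\tan(\theta/2)\le\tau\le\tan\theta$, the vector $G(\tau\xi)$ is a convex combination of $\tau\xi$ and $z$. Its norm therefore equals $\xi^\top G(\tau\xi)$, and both bounds are sharp. □

The next theorem puts this relation in a form that can be applied directly.

**Theorem 2.** *Let $\kappa=1.1$ if $\beta\le1$, and $\kappa=2$ otherwise. For every configuration and every class,*

$$\frac{\varphi_c}{1+2\beta}\le\theta_c\le\kappa\,\varphi_c.\tag{3.5}$$

*Consequently,*

$$\frac{R(W)}{(1+2\beta)^2}\le\Delta(W)\le\kappa^2R(W).\tag{3.6}$$

*In (3.5), the constant $1+2\beta$ is optimal for each $\beta$. The constant $2$ is the smallest value of $\kappa$ valid for all $\beta$, and $\kappa=1$ is valid for no $\beta$.*

*Proof.* We may assume $\theta=\theta_c>0$. The derivative of $V_c$ at $f$ is

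$$-\beta\sum_j(w_c-w_j)(w_c-w_j)^\top e^{-\beta(w_c-w_j)^\top f}.$$

By (2.1), its operator norm is at most $2\beta\|V_c(f)\|$. Hence the derivative of $T_c$ has norm at most $2\beta$. So $T_c$ maps the shortest arc from $w_c$ to $x_c$ to a curve in $\mathbb S$ from $y_c$ to $x_c$, of length at most $2\beta\theta$. The triangle inequality gives $\varphi_c\le(1+2\beta)\theta$.

The last paragraph of the previous proof shows that $G_-(\theta)\ge\tan(\theta/2)$. Hence $\theta\le2\varphi_c$.

Now let $\beta\le1$, and write $\tau=\tan\psi$ with $\theta/2\le\psi\le\theta$. From $1-e^{-v}\le v$ we get

$$1-E(\tau\xi)\le4\beta\sin(\theta/2)\cos\psi\,\sin(\psi-\theta/2).$$

Also $\tan\theta-\tau=\sin(\theta-\psi)/(\cos\theta\cos\psi)$, and $\sin(\psi-\theta/2)\sin(\theta-\psi)\le(\theta/4)^2$. So (3.4) gives

$$G_-(\theta)\ge\tan\theta-\frac{\theta^3}{8\cos\theta}.$$

Put $\chi=\theta/1.1$. Since $\chi^2\cos\chi\le\chi^2(\pi/2-\chi)\le\pi^3/54$, we have

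$$\frac{\theta^3\cos\chi}8\le\frac{1.21\,\pi^3}{432}\,\theta<0.09\,\theta<\sin\frac\theta{11}.$$

As $\tan\theta-\tan\chi=\sin(\theta/11)/(\cos\theta\cos\chi)$, it follows that $G_-(\theta)\ge\tan\chi$. This completes (3.5).

An angle $\alpha$ has chord $2\sin(\alpha/2)$, and $\sin v\le k\sin(v/k)$ for $k\ge1$ and $0\le v\le\pi$. So (3.5) also holds with chords in place of angles. Squaring and averaging gives (3.6).

The optimality claims follow from the sharpness in Theorem 1. As $\tau\to\infty$, we have $G(\tau\xi)\to(\tan\theta+2\beta\sin\theta)\xi$. Taking $\theta$ small shows that $\varphi_c/\theta_c$ can approach $1+2\beta$. For fixed $\theta$ and $\tau>\tan(\theta/2)$, we have $G(\tau\xi)\to\tau\xi$ as $\beta\to\infty$. Thus $G_-(\theta)\to\tan(\theta/2)$, and $\theta_c/\varphi_c$ can approach 2. Finally, (3.4) gives $G_-(\theta)<\tan\theta$ for every $\beta$. □

## 3.2 The Gap and the Mean of the Proxies

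We next ask how much the mean $\bar w$ alone says about the gap. The first lemma lets us certify a large gap without computing $x_c$.

**Lemma 1.** *Let $f,n$ be an orthonormal basis of a plane $\Pi$ with $m(\Pi)\subset\Pi$. Suppose that $w_c=(\cos\theta)f+(\sin\theta)n$ with $0\le\theta<\pi/2$. If $n^\top m(f)>\sin\theta$, then $\theta_c>\theta$.*

*Proof.* For $\theta\le\psi\le\pi/2$, rotate $(f,n)$ in $\Pi$ to the basis $(f_\psi,n_\psi)$ with $w_c=(\cos\psi)f_\psi+(\sin\psi)n_\psi$. The continuous function $n_\psi^\top(w_c-m(f_\psi))$ is negative at $\theta$. It is positive at $\pi/2$, because $\|m\|<1$. At a zero $\psi$ in between, $f_\psi$ satisfies condition 3 of Proposition 1. Hence $\theta_c=\psi>\theta$. □

For a probability measure $\nu$ on the disk $a^2+b^2\le1$, define

$$M_\beta(\nu)=\frac{\int b\,e^{\beta a}\,d\nu}{\int e^{\beta a}\,d\nu}.$$

We will see that $\sin\theta_c$ always has this form. The second lemma identifies the extremal measures.

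**Lemma 2.** *Let $0\le\rho<1$. Among probability measures on the disk whose mean has norm at most $\rho$, the functional $M_\beta$ attains a maximum. Every maximizer is supported on at most two points of the unit circle.*

*Proof.* A maximizer exists by weak compactness. Let $\nu$ be one, and put $s=M_\beta(\nu)$. The uniform measure on $\pm(1,1)/\sqrt2$ shows that $s>0$. Also $s<1$, because the point mass at $(0,1)$ is not admissible.

*Step 1: a supporting plane.* Put $F(a,b)=(b-s)e^{\beta a}$. Its integral is nonpositive for every admissible measure, and zero for $\nu$. So the convex hull of the graph of $F$ over the disk is disjoint from $\{a^2+b^2\le\rho^2\}\times(0,\infty)$. A separating plane cannot be vertical, since the origin is interior to the disk. Thus there is an affine function $\ell$ with $F\le\ell$ on the disk and $\ell\le0$ on $\{a^2+b^2\le\rho^2\}$.

Now $0=\int F\,d\nu\le\int\ell\,d\nu\le0$. Hence $\nu$ is supported on the points where $F=\ell$, which we call *contacts*. We show that there are at most two, and that they lie on the circle.

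*Step 2: reduction to one variable.* The coefficient of $b$ in $\ell$ is $q=\ell(0,1)-\ell(0,0)\ge1-s>0$. Write $\ell=q(b-s)+h(a)$ with $h$ affine, and put

$$k(a)=e^{\beta a}-q,\qquad a_0=\frac{\log q}\beta,\qquad r(a)=\sqrt{1-a^2}.$$

The inequality $F\le\ell$ reads $(b-s)k(a)\le h(a)$. Therefore

$$h\ge r|k|-sk\quad\text{on }[-1,1].\tag{3.7}$$

In particular, $h\ge0$ at the points of $[-1,1]$ with $a\le a_0$.

A contact with $a\ne a_0$ has $b=r(a)\operatorname{sign}(a-a_0)$. We must have $a_0<1$. Otherwise every contact would have $b\le0$, which gives $\int F\,d\nu<0$.

A contact with $a=a_0$ requires $h(a_0)=0$. This is impossible when $a_0>-1$, because adding (3.7) at $a_0\pm\varepsilon$ would give $0\ge2q\beta r(a_0)\varepsilon+O(\varepsilon^2)$. So all contacts lie on the circle, and each is determined by its coordinate $a$.

For $a\ne a_0$, put $g=h/|k|$. By (3.7), the contacts on each side of $a_0$ are minimum points of $g-r$ on that side. They differ from $\pm1$, where $r$ has infinite slope. Since $r$ is strictly concave, an interval on one side of $a_0$ on which $g$ is convex contains at most one contact.

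Put $u=\beta(a-a_0)/2$ and write $h=B+Au$. From $1/k=(\coth u-1)/(2q)$ we obtain

$$g''(a)=\frac{\beta^2\cosh u}{4q\,|\sinh u|^3}\,Q(u),\qquad Q(u)=B+A(u-\tanh u).\tag{3.8}$$

*Step 3: contacts with $a\le a_0$.* These can exist only if $a_0\ge-1$, and then $B=h(a_0)\ge0$. There is at most one of them. This is clear if $a_0=-1$. Otherwise let $-1\le a<a_0$. Then $u<u-\tanh u<0$, so $Q(u)$ is a value of $h$ between $a$ and $a_0$. It is nonnegative, and $g$ is convex on $[-1,a_0)$.

*Step 4: contacts with $a>a_0$, when $A\le0$ or $B\ge0$.* We claim that there is at most one. If $A>0$ and $B\ge0$, then $g$ is convex on this side by (3.8).

Let $A\le0$, and suppose that $a_0<a_1<a_2$, where $a_1$ and $a_2$ are contacts. Since $Q$ is nonincreasing, it is enough to prove $g''(a_2)\ge0$. Indeed, $g$ is then convex on $(a_0,a_2]$, which is a contradiction.

If $h(a_2)\ge0$, then $Q=h-A\tanh u\ge0$ at $a_2$. If $h(a_2)<0$, then $h<0$ on $[a_2,1]$, so $r<s<1$ there by (3.7). This forces $a_2>0$, and hence $g'(a_2)=r'(a_2)<0$. Also $g(a_2)<0$. Since $(gk)''=h''=0$, we get $kg''=-2g'k'-gk''>0$ at $a_2$. The claim follows.

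With Step 3, this gives at most two contacts when $A\le0$ or $B\ge0$.

*Step 5: the case $A>0>B$.* By Step 3, all contacts have $a>a_0$. Suppose there are three, $a_1<a_2<a_3$. They are minimum points of $g-r$, so the maxima of $g-r$ on $[a_1,a_2]$ and $[a_2,a_3]$ are attained at interior points $a'$ and $a''$. At each of $a',a_2,a''$ we have $g'=r'$. Since $-r''=(1+r'^2)^{3/2}$, the second derivative test gives

$$-g''\ge(1+g'^2)^{3/2}\ \text{ at }a'\text{ and }a'',\qquad -g''\le(1+g'^2)^{3/2}\ \text{ at }a_2.\tag{3.9}$$

As $Q$ is increasing, it follows that $g''<0$ on $[a',a'']$. On this interval, $\eta=(-g'')^{-1/3}$ is a positive constant times

$$\frac{\sinh u}{\cosh^{1/3}u}\cdot(-Q(u))^{-1/3}.$$

Both factors are positive, increasing and convex. For the first, the derivative is $\frac23\cosh^{2/3}u+\frac13\cosh^{-4/3}u$, which increases for $u>0$. For the second, $-Q$ is positive, decreasing and concave. Hence $\eta$ is positive, increasing and convex, and $\eta\eta'$ increases with $a$.

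Now use $\sigma=g'(a)$ as the variable on $[a',a'']$. Since $d\sigma/da=-\eta^{-3}<0$, the derivative

$$\frac d{d\sigma}\,\frac1\eta=\eta\eta'$$

decreases as $\sigma$ increases. Therefore $1/\eta-\sqrt{1+\sigma^2}$ is strictly concave in $\sigma$. By (3.9), it is nonnegative at both endpoints and nonpositive at an interior point. This is impossible, so again there are at most two contacts. □

By Lemma 2, the maximum of $M_\beta$ equals

$$\Gamma_\beta(\rho)=\max\frac{p\sin\alpha_1\,e^{\beta\cos\alpha_1}+(1-p)\sin\alpha_2\,e^{\beta\cos\alpha_2}}{p\,e^{\beta\cos\alpha_1}+(1-p)\,e^{\beta\cos\alpha_2}},$$

taken over $p\in[0,1]$ and angles $\alpha_1,\alpha_2$ with $|pe^{i\alpha_1}+(1-p)e^{i\alpha_2}|\le\rho$. For $\rho=0$, the two points must be antipodal with equal weights, so

$$\Gamma_\beta(0)=\max_{0\le a\le1}\sqrt{1-a^2}\,\tanh(\beta a).\tag{3.10}$$

**Theorem 3.** *Let $\beta>0$, $D\ge2$ and $0\le\rho<1$. Over all configurations in $\mathbb R^D$, of any size, with $\|\bar w\|\le\rho$,*

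$$\sup_W\ \max_c\|x_c-w_c\|^2=2-2\sqrt{1-\Gamma_\beta(\rho)^2}.$$

*Proof.* We must show that the supremum of $\sin\theta_c$ is $\Gamma_\beta(\rho)$. Write $w_c=(\cos\theta_c)x_c+(\sin\theta_c)n$ with a unit vector $n\perp x_c$. Let $\nu$ be the empirical distribution of the points $(x_c^\top w_j,\,n^\top w_j)$. It is supported on the disk, and its mean has norm at most $\|\bar w\|$. Proposition 1 gives

$$\sin\theta_c=n^\top m(x_c)=M_\beta(\nu).\tag{3.11}$$

By Lemma 2, this is at most $\Gamma_\beta(\rho)$.

Conversely, let $p\delta_{v_1}+(1-p)\delta_{v_2}$ be a maximizer, placed in the plane of the coordinate vectors $e_1,e_2$. Fix $\theta\in[0,\pi/2)$ with $\sin\theta<\Gamma_\beta(\rho)$, and put $w=(\cos\theta)e_1+(\sin\theta)e_2$. For even $N$, take $\lfloor pN^2\rfloor$ copies of $v_1$, $N^2-\lfloor pN^2\rfloor$ copies of $v_2$, and $N$ copies each of $w$ and $-w$.

If $\rho=0$, these proxies sum to zero. If $\rho>0$, their sum has norm at most $\rho N^2+2$, which is at most $\rho(N^2+2N)$ for large $N$. So $\|\bar w\|\le\rho$. As $N\to\infty$, we have $e_2^\top m(e_1)\to\Gamma_\beta(\rho)$. By Lemma 1, a class with proxy $w$ has $\theta_c>\theta$ for large $N$. □

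The identity (3.11) also gives bounds in closed form.

**Proposition 2.** *For every configuration and every class,*

$$\sin\theta_c\le\frac{\|\bar w\|+\tanh(\beta/2)}{1+\|\bar w\|\tanh(\beta/2)},\qquad\|x_c-w_c\|^2\le2-\frac{2\sqrt2}{1+e^{\beta/2}}\sqrt{1-\bar w^\top w_c}.$$

*Proof.* Let $\nu$ be as in (3.11), with mean $(\bar a,\bar b)$, and put $M_t=M_t(\nu)$. Since $|\bar b|<1$, we have $|M_t|<1$ for all $t$. Under the probability measure proportional to $e^{ta}\,d\nu$,

$$\Big|\frac{dM_t}{dt}\Big|=|\operatorname{Cov}(a,b)|\le\frac{\operatorname{Var}a+\operatorname{Var}b}2\le\frac{1-M_t^2}2.$$

Write $\sin\theta_c=\tanh\sigma$ and $\bar b=\tanh\sigma_0$. Integration over $[0,\beta]$ gives $|\sigma-\sigma_0|\le\beta/2$. The first inequality follows from $\bar b\le\|\bar w\|$ and the addition formula for $\tanh$.

For the second, note that $\cos\theta_c=1/\cosh\sigma$, $|\bar a|\le1/\cosh\sigma_0$ and $\cosh\sigma\le e^{\beta/2}\cosh\sigma_0$. Hence

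$$1-\bar w^\top w_c=1-\bar a\cos\theta_c-\bar b\sin\theta_c\le\frac{1+\cosh(\sigma-\sigma_0)}{\cosh\sigma\cosh\sigma_0}\le\frac{(1+e^{\beta/2})^2}2\cos^2\theta_c.$$

Now use $\|x_c-w_c\|^2=2-2\cos\theta_c$. □

## 3.3 Improving the Penalty Term

The loss proposed in [1] adds a multiple of $\|\bar w\|$ to the softmax loss. At best, this term produces $\bar w=0$. Theorem 3 shows that a single class can then still have a sizable gap, and the next theorem shows the same for the average. Let $\Delta^*(\beta)$ be the supremum of $\Delta(W)$ over all configurations with $\bar w=0$, of any size and in any dimension.

**Theorem 4.** *We have $0.15<\Delta^*(1)<0.2$, and*

$$\Delta^*(\beta)=\frac{27}{256}\beta^2+O(\beta^3)\quad(\beta\to0),\qquad\Delta^*(\beta)=2-(2+o(1))\frac{\log\beta}\beta\quad(\beta\to\infty).$$

*The lower bounds come from configurations of distinct proxies in which all classes have the same gap.*

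*Proof.* *Upper bounds.* For $\beta=1$, the function in (3.10) is log-concave. Its logarithmic derivative $2/\sinh2a-a/(1-a^2)$ is positive at $0.65$ and lies in $(-0.019,0)$ at $0.66$. The value of the function at $0.66$ is $0.43450\ldots$. Hence $0.4345<\Gamma_1(0)<0.4346$, and Theorem 3 gives $\Delta^*(1)<0.199$.

For large $\beta$, put $a_*=(\log\beta-\log\log\beta)/\beta$. For $0\le a\le1$,

$$1-(1-a^2)\tanh^2(\beta a)\ge\max\{a^2,\cosh^{-2}(\beta a)\}\ge a_*^2,$$

because $a\le a_*$ implies $1/\cosh(\beta a)\ge e^{-\beta a_*}\ge a_*$. By Theorem 3, $\Delta^*(\beta)\le2-2a_*$.

For small $\beta$, put $S=\frac1C\sum_jw_jw_j^\top$. For unit vectors $f$ and $n$, the second derivative of $n^\top m(f)$ with respect to $\beta$ is a mixed third central moment of variables in $[-1,1]$. So $\bar w=0$ gives $m(f)=\beta Sf+O(\beta^2)$, with an absolute constant. By Proposition 1, $\sin\theta_c=\|(I-x_cx_c^\top)m(x_c)\|$. This gives first $x_c-w_c=O(\beta)$, and then

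$$\|x_c-w_c\|^2=\beta^2\big(\|Sw_c\|^2-(w_c^\top Sw_c)^2\big)+O(\beta^3).$$

The averages of $\|Sw_c\|^2$ and $w_c^\top Sw_c$ over $c$ are $\operatorname{tr}S^3$ and $\operatorname{tr}S^2$. With $\lambda=(\operatorname{tr}S^2)^{1/2}$, the average coefficient of $\beta^2$ is therefore at most

$$\operatorname{tr}S^3-(\operatorname{tr}S^2)^2\le\lambda^3-\lambda^4\le\frac{27}{256}.$$

*Lower bounds.* Let $0<\gamma<\alpha<\pi/2$, and let $e_0,\dots,e_N$ be orthonormal. Consider the $4N$ proxies

$$\pm(\cos\gamma)e_0\pm(\sin\gamma)e_i,\qquad1\le i\le N.$$

Their mean is zero, and by symmetry all classes have the same gap. For $f=f_0e_0+f_1e_1$,

$$m(f)=\cos\gamma\,\tanh(\beta f_0\cos\gamma)\,e_0+\frac{\sin\gamma\,\sinh(\beta f_1\sin\gamma)}{\cosh(\beta f_1\sin\gamma)+N-1}\,e_1.$$

Apply Lemma 1 for large $N$ to the proxy $(\cos\gamma)e_0+(\sin\gamma)e_1$, with

$$f=(\cos\alpha)e_0+(\sin\alpha)e_1,\qquad n=(\sin\alpha)e_0-(\cos\alpha)e_1,\qquad\theta=\alpha-\gamma.$$

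We obtain $\Delta^*(\beta)>2-2\cos(\alpha-\gamma)$ whenever

$$\sin(\alpha-\gamma)<\sin\alpha\cos\gamma\,\tanh(\beta\cos\alpha\cos\gamma).\tag{3.12}$$

For $\beta=1$, take $\alpha=0.72$ and $\gamma=0.33$. The two sides of (3.12) are $0.3801\ldots$ and $0.3814\ldots$, and $2-2\cos0.39>0.15$.

For small $\beta$, take $\alpha=\pi/6$ and $\alpha-\gamma=\frac{3\sqrt3}{16}\beta-\beta^2$. The right side of (3.12) is at least $\frac{\sqrt3}4\tanh(3\beta/4)=\frac{3\sqrt3}{16}\beta-O(\beta^3)$. So (3.12) holds, and $\Delta^*(\beta)\ge\frac{27}{256}\beta^2-O(\beta^3)$.

For large $\beta$, take $\cos\alpha=(\log\beta)/\beta$ and $\gamma=1/\beta$. Condition (3.12) is equivalent to

$$\sin\alpha\cos\gamma\,\big(1-\tanh(\cos\gamma\,\log\beta)\big)<\cos\alpha\sin\gamma.$$

The left side is $O(\beta^{-2})$ and the right side is asymptotic to $\beta^{-2}\log\beta$, so it holds. Finally, $\cos(\alpha-\gamma)\le(1+\log\beta)/\beta$. □

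Thus $\bar w=0$ does not force the gap to vanish. Theorem 2 suggests penalizing $R(W)$ instead. This term can be computed in $O(C^2D)$ operations. By (3.6), it equals the mean squared gap up to factors independent of $C$ and $D$.

The term vanishes exactly when $\sum_jw_je^{\beta w_j^\top w_c}$ is a multiple of $w_c$ for every $c$. This says that $W$ is a critical point on $\mathbb S^C$ of the energy $\sum_{j,k}e^{\beta w_j^\top w_k}$, the Gaussian potential that Wang and Isola [10] use to measure uniformity.

# Chapter 4. Comparisons and Results

In this chapter $\beta=1$, and we compare the new bounds with (2.2).

## 4.1 The Lower Bound

**Proposition 3.** *For every configuration, $R(W)/9\ge\frac{16e}9\,C\,L(W)$.*

*Proof.* Put $v_c=V_c(w_c)$. As observed in [1], $\sum_cv_c=0$ by antisymmetry. Therefore

$$\sum_{j,k}s_{j,k}=\frac14\sum_c(w_c^\top v_c)w_c=-\frac14\sum_c(I-w_cw_c^\top)v_c.$$

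The $c$th term of the last sum has norm $\|v_c\|\sin\varphi_c$. We have $\|v_c\|\le C\max_{t\ge0}te^{-t^2/2}=C/\sqrt e$ and $\sin\varphi_c\le\|y_c-w_c\|$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_{j,k}s_{j,k}\Big\|^2\le\frac{C^4R(W)}{16e}.$$

Dividing by $C^5$ gives the claim. □

So the new lower bound is always at least $4.8\,C$ times the earlier one. It is also positive whenever the gap is positive. The configuration with $\Delta(W)>0.15$ in Theorem 4, for example, is symmetric about the origin and has $L(W)=0$.

## 4.2 The Upper Bound

Proposition 2 replaces the coefficient $\sqrt{2/e}=0.857\ldots$ in $U(W)$ by $2\sqrt2/(1+\sqrt e)=1.067\ldots$, and removes the hypothesis $\bar w^\top x_c>0$. It is therefore strictly better for every configuration. The bound $1.21R(W)$ is moreover never larger than $10.89\,\Delta(W)$. Table 4.1 summarizes the comparison.

**Table 4.1:** Bounds for $\beta=1$.

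| | Lee [1] | This study |
|---|---|---|
| Lower bound on $\Delta$ | $L$ | $R/9\ge4.8\,C\,L$ |
| Upper bound on $\Delta$ | $U>1.14$ | $1.21R$ |
| Ratio of the two bounds | unbounded | $10.89$ |
| Bound for one class as $\bar w\to0$ | $1.142\ldots$ | $0.198\ldots$ (optimal) |
| Extra hypothesis | $\bar w^\top x_c>0$ | none |

# Chapter 5. Conclusion

For arbitrary proxies, the direction of steepest descent at a proxy determines the gap of its class up to constants that depend only on the softmax scale. We found the exact relation between the two angles and derived matching bounds for the mean squared gap. We also found the exact worst case for one class under a bound on the mean proxy. A zero mean limits the gap, but it can leave every class away from its proxy.

Some questions remain. The sharpness in Theorems 1–3 concerns a single class and allows the number of classes to grow, so better constants may hold for fixed $C$ or for the average. Theorem 4 determines $\Delta^*(\beta)$ only asymptotically. Finally, we have not tested whether the penalty $R(W)$ improves retrieval accuracy.
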